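# Passive Recovery of Deleted Records from Ridge Broadcasts in Federated Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact federated unlearning with a ridge classifier publishes a new classifier after each round of additions and deletions. Known attacks recover a deleted record using chosen probes or auxiliary data. We prove that the broadcasts alone suffice. Suppose features have dimension $d$, there are $c$ classes, and each round changes $b$ records with distinct labels. For almost all features, a sufficiently long sequence of classifiers determines every server state and every changed record if and only if $b<c$. For large $d$ and regularly recurring classes, the number of rounds required is $d(d+1)/(2b(c-b))$, up to one pass through the classes. For single-record rounds with at least four classes, we also give a polynomial-time attack in a smoothed model with a large retained dataset. With dataset scale $n$ and broadcast error $\eta$, it recovers all changed features with error $n^2\eta$, up to factors polynomial in dimension, window length and conditioning. A matching lower bound shows that about $2\log_2 n$ bits of precision are needed. The observer sends nothing, so update verification cannot stop it.

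## 1 Introduction

Federated unlearning lets a client withdraw records from a shared model. When the model is a ridge classifier on frozen features, withdrawal can be exact. The server stores a Gram matrix and a feature–label matrix, updates both additively, and broadcasts the resulting classifier [1]. We ask what this stream of classifiers reveals to a participant who only listens.

Comparing models before and after an update is a known source of leakage [2, 3]. For ridge regression, Bertran et al. [4] observe that a deleted feature is proportional to the hidden Gram matrix times the change in the model. They approximate that matrix with public data from the training distribution. Balle et al. [5] obtain exact reconstruction when all other records are known. Cohen et al. [6] show that, for certain tasks, an adversary's own deletion requests can expose the retained data.

The closest work is that of Quan and Montana [7]. Their client identifies the server state with $\lceil d/c\rceil$ chosen probes, which must be accepted while all other clients stay quiet. They motivate this active model by the fact that many states give the same classifier. They also prove that two passive observations do not identify an aggregate deletion, while noting that single-record structure might permit more.

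Passive attacks are known for gradient-based training. Driouich et al. [8] reconstruct a client's least-squares model from repeated exchanges on a fixed dataset. Dimitrov et al. [9] recover a batch from a low-rank gradient. Our setting differs in that each observation is multiplied by an unknown inverse Gram matrix, which changes with every unknown record.

Our attack uses the fact that labels are one-hot. A round introduces $bd$ unknown feature coordinates, while its classifier increment has $bd+b(c-b)$ degrees of freedom. The surplus constrains the hidden state. The difficulty is to show that these constraints remain informative against every false explanation, and then to solve them efficiently.

We obtain three results. First, the broadcasts determine the whole history, with a sharp threshold in batch size and, in high dimension, an almost exact round count. Second, a polynomial-time algorithm recovers labels, operation types, features and states from rounded broadcasts. Third, the dependence of its error on precision and dataset size is optimal.

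## 2 Background

We use the protocol of [1], with records stored as columns. Assume $2\le c\le d$. After round $t$, the server holds a regularized Gram matrix $A_t=S_t+\gamma I\succ0$ and a moment matrix $G_t\in\mathbb R^{d\times c}$. It broadcasts the head $W_t=A_t^{-1}G_t$.

Round $t$ changes $b$ records, with features $F_t\in\mathbb R^{d\times b}$ and one-hot labels $Y_t\in\mathbb R^{c\times b}$. A diagonal matrix $\Sigma_t$ marks additions by $+1$ and deletions by $-1$:

$$
A_t=A_{t-1}+F_t\Sigma_tF_t^\top,\qquad G_t=G_{t-1}+F_t\Sigma_tY_t^\top. \tag{1}
$$

Unless stated otherwise, the labels within a round are distinct and listed in increasing order. This is no restriction when $b=1$. The *type* of a round is the diagonal matrix $D_t=Y_t\Sigma_tY_t^\top$, which records its labels and signs. We write

$$
\Delta_t=W_t-W_{t-1},\qquad N=d(d+1)/2,\qquad \beta=b(c-b).
$$

## 3 Threat Model

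The observer joins at an arbitrary time, knows $b$, and sees $W_0,\dots,W_T$. It submits nothing and has no data. It does not know $\gamma$, the initial state, the labels, or which requests are deletions.

A *history* consists of a sequence of types and a tuple $(A_0,W_0,F_1,\dots,F_T)$ for which all $A_t$ are positive definite. An *explanation* is any history, with any types, that produces the observed heads. A history is *identified* if it is the only explanation. We mark the quantities of an explanation with primes.

For fixed types, histories form an open subset of $\mathbb R^{N+dc+Tbd}$, and "almost every" refers to Lebesgue measure. Such statements apply to actual datasets as follows. Call the retained records untouched during the window the *core*. Suppose that no record is changed twice, that the core has at least $d+c$ records covering all classes, and that all features have a joint density. The map $F\mapsto(FF^\top,FY^\top)$ on core features is a submersion wherever the stacked matrix $[F;Y]$ has full row rank. The history therefore has a density, and our conclusions hold with probability one.

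### 3.1 A Constraint That Eliminates the Records

Consider one round from state $(A,G)$, with head $W$ and increment $\Delta$. Put $U=A^{-1}F$ and $R=Y-(W+\Delta)^\top F$. Subtracting consecutive normal equations gives

$$
A\Delta=F\Sigma R^\top,\qquad R=(Y-G^\top U)(I+\Sigma U^\top AU)^{-1}. \tag{2}
$$

The first equation is the batch form of the identity used in [4]. The inverse exists because its determinant is a ratio of determinants of consecutive states.

Now define

$$
\Phi(A,D;\Delta)=D-2(M+M^\top),\qquad M=(W+\Delta)^\top A\Delta .
$$

Equation (2) gives $M=(Y-R)\Sigma R^\top$. Hence

$$
\Phi(A,D;\Delta)=(Y-2R)\Sigma(Y-2R)^\top,\qquad\text{so}\qquad \operatorname{rank}\Phi(A,D;\Delta)\le b. \tag{3}
$$

The matrix $\Phi$ is $c\times c$ and does not involve the features. Since there are finitely many types, (3) is a constraint on $A$ whenever $b<c$.

The label structure is essential. With unrestricted real targets, any state $A'$ explains any increment $ur^\top$: add the feature $f'=A'u$ with target $(W+\Delta)^\top f'+r$.

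### 3.2 Exact Identification from Broadcasts Alone

**Theorem 1 (passive identification).** Let $1\le b<c$ and fix any sequence of $T$ types. Almost every history is identified under either of the following conditions:

1. $T\ge N+1$.
2. $T>N/\beta+\ell$, where every $\ell$ consecutive rounds contain every class and $d\ge2(\ell+4)c^4$.

Conversely, if $T<N/\beta$, almost every history has infinitely many explanations with a wrong initial state.

Identification is global. It covers every changed feature, label and sign, including those of the first round. It also gives the class sums and regularized Gram matrix of the retained data. For two classes, $N$ rounds are necessary and $N+1$ suffice in every dimension.

For sufficiency, Supplement A shows that each round lowers the dimension of the set of false explanations. Supplement B shows that the average decrease is $\beta$.

For necessity, matrices of rank at most $b$ form a set of dimension $bd+\beta$. The rational map from histories to heads therefore has rank at most $dc+T(bd+\beta)$. Its rank is locally constant almost everywhere, so the fiber through almost every history has dimension at least $N-T\beta>0$. By Lemma 2(a) below, all other explanations have $A_0'\ne A_0$.

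### 3.3 Efficient Recovery from Rounded Broadcasts

Theorem 1 does not bound running time or numerical error. For these we use a smoothed model with a dataset scale $n$ and one parameter $K$ bounding all other quantities.

- Each round changes one record, and these records are distinct. The labels $k_t$ and signs $\sigma_t$ are fixed but unknown.
- The dimensions satisfy $4\le c\le d\le K$, and $T\le K$.
- The core has a fixed state $(n\bar A,n\bar G)$, where $\bar A$ and $\bar G$ have singular values in $[1/K,K]$.
- The changed features $f_t$ are independent Gaussians. Each has its own unknown mean, of norm at most $K$, and unknown covariance, with spectrum in $[1/K,K]$.
- The window splits into at least $C_0d^2\log K$ consecutive blocks, each containing every class.

Thus the features are slight perturbations of arbitrary vectors. They need not resemble each other or the core, so their sample covariance need not approximate $\bar A$. The observer receives heads with arbitrary errors $\|\widetilde W_t-W_t\|_F\le\eta$. It is also given $n$. A rough estimate suffices, at the cost of enlarging $K$.

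**Theorem 2 (polynomial-time passive attack).** There are absolute constants $C_0,C_1$ with the following property. If $n\ge K^{C_1}$ and $0<\eta\le n^{-2}$, then with probability at least $1-1/K$ an algorithm recovers every label and sign exactly. It also returns estimates satisfying

$$
\|\widehat f_t-f_t\|_2\le K^{C_1}n^2\eta,\qquad
\frac{\|\widehat A_t-A_t\|_F}{\|A_t\|_F}\le K^{C_1}n^2\eta
$$

for all $t$. It uses $O(c^2)$ singular value decompositions of polynomial size and $O(\log(1/\eta))$ iterations, each costing $K^{O(1)}$ arithmetic operations.

For fixed $c$ and regularly recurring labels, the window has $O(d^2\log K)$ rounds. This is within a logarithmic factor of the lower bound in Theorem 1. At fixed $n$, the error tends to zero with $\eta$.

The algorithm first finds the labels. It then reads $\bar G$ from the increments, which have size $1/n$. Finally it reads the Gram matrix from the effect of earlier records on later increments, which has size $1/n^2$. Supplement C gives the algorithm and its proof.

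## 4 Limits of Passive Recovery

### 4.1 Batching

**Proposition 1 (batches containing every class).** Suppose every round contains every class, with repeated labels allowed. For every $T$ and almost every history, each symmetric $A_0'$ sufficiently close to $A_0$ is the initial state of an explanation.

**Proof.** At $F=0$, the differential of $F\mapsto\Delta$ is $\dot F\mapsto A^{-1}\dot F\Sigma Y^\top$. It is surjective because $Y$ has rank $c$. The map is rational, so its differential is surjective almost everywhere. By the implicit function theorem, a small change of state can be compensated by a small change of $F$ that preserves $\Delta$. Apply this to each round in turn. ∎

For distinct labels, identification is therefore possible exactly when $b<c$. The ambiguity also affects the records. If two explanations have the same types and features, then (1) gives $(A_0'-A_0)\Delta_t=0$ for all $t$. They consequently coincide once the increments span $\mathbb R^d$.

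### 4.2 Broadcast Precision

**Theorem 3 (precision lower bound).** Consider the model of Section 3.3 with $d>c$, $n\ge K^{C_1}$ and any $\eta>0$. With probability at least $1-1/K$, there is a second dataset and stream, with the same labels and signs, such that for all $t$

$$
\|W_t'-W_t\|_F\le\eta,\qquad \|f_t'-f_t\|_2\ge K^{-O(1)}\min\{1,n^2\eta\}.
$$

The second stream satisfies the model's norm and conditioning bounds with $K^{O(1)}$ in place of $K$.

**Proof.** For $0<\tau\le1$, define

$$
\bar W=\bar A^{-1}\bar G,\qquad \Pi=\bar G(\bar W^\top\bar G)^{-1}\bar W^\top,\qquad P=I+\tau(I-\Pi).
$$

Then $P\bar G=\bar G$ and $\bar W^\top P=\bar W^\top$. Moreover,

$$
P\bar A-\bar A=\tau\big[\bar A-\bar G(\bar G^\top\bar A^{-1}\bar G)^{-1}\bar G^\top\big]\succeq0 .
$$

We can therefore realize the core state $(nP\bar A,n\bar G)$ by appending pairs of records with opposite features and equal labels. Set $f_t'=Pf_t$.

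Sum over the changed records present at time $t$ to define $E=\sum f_sf_s^\top$ and $Z=\sum f_s(e_{k_s}-\bar W^\top f_s)^\top$. The normal equations give

$$
W_t-\bar W=(n\bar A+E)^{-1}Z,\qquad W_t'-\bar W=(n\bar A+EP^\top)^{-1}Z.
$$

With the stated probability, every $f_t$ has norm at most $K^{O(1)}$ and distance at least $K^{-O(1)}$ from the column space of $\bar G$. The resolvent identity then gives $\|W_t'-W_t\|_F\le K^{C}\tau/n^2$ for an absolute $C$. Also $\|f_t'-f_t\|_2\ge K^{-O(1)}\tau$. Take $\tau=\min\{1,K^{-C}n^2\eta\}$. ∎

The two streams can produce identical observations. The error in Theorem 2 is thus optimal up to $K^{O(1)}$, and recovery begins at $2\log_2n\pm O(\log K)$ fractional bits.

## 5 Discussion and Conclusions

Honest traffic can reveal the state that [7] extracts by probing, together with the records in that traffic. Ownership checks, duplicate rejection and message-size tests have no effect on an observer who sends nothing. No quiet interval is needed.

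Batches that cover every class, and sufficiently coarse rounding, prevent identification from the broadcasts alone. Neither is a privacy guarantee against an adversary with auxiliary data or probes.

The results have limits. The batch theorem assumes distinct labels within a round, and its sharp count needs $d$ large relative to $c$. The efficient attack needs single-record rounds, four classes and a polynomially large core. We have not optimized the exponents or run experiments, so we make no claim about a particular floating-point format on a particular benchmark. Finally, we recover features and do not address inversion of the encoder.

# Supplementary Material

## A Exact Identification

### A.1 One Round

Fix $b<c$ and a head $W$ of rank $c$. For $A\succ0$ and a type $D$, let $\delta_{A,D}(F)$ be the increment produced by $F$. This is a rational function of $F$. We consider only *admissible* $F$, for which the next state is positive definite.

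**Lemma 1 (the constraint determines the state).** Let $A,A'\succ0$. Suppose $\operatorname{rank}\Phi(A',D';\delta_{A,D}(F))\le b$ on a set of $F$ of positive measure. Then $(A',D')=(A,D)$.

**Proof.** The minors of order $b+1$ are rational in $F$, so they vanish identically. Let $L$ and $L'$ be the label sets of $D$ and $D'$.

Fix $k\in L$, with sign $\sigma$. Set the feature with label $k$ to $Au$ and all other features to zero. Define

$$
p=W^\top Au,\quad p'=W^\top A'u,\quad h=u^\top Au,\quad h'=u^\top A'u,\quad q=e_k-p .
$$

By (2), $\Delta=\sigma ur^\top$ with $r=q/(1+\sigma h)$. Hence

$$
\Phi(A',D';\Delta)=D'-2\sigma(xr^\top+rx^\top),\qquad x=p'+\sigma h'r .
$$

For $j\notin L'$, the determinant formula for a rank-two update shows that the principal minor on $L'\cup\{j\}$ is

$$
-4\Big(\prod_{i\in L'}D'_{ii}\Big)\Big[\sigma r_jx_j+\sum_{i\in L'}D'_{ii}(r_jx_i-r_ix_j)^2\Big].
$$

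Multiplying the bracket by $(1+\sigma h)^2$ gives a polynomial identity in $u$:

$$
(\sigma+h)q_jp_j'+h'q_j^2+\sum_{i\in L'}D'_{ii}(q_jp_i'-q_ip_j')^2=0. \tag{4}
$$

Every $p_i$ and $p_i'$ is a nonzero linear form. If $k\notin L'$, we may take $j=k$. The linear part of (4) is then $\sigma p_k'\ne0$, a contradiction. Thus $L=L'$.

Now fix $j\notin L$ and put $w_i=p_ip_j'-p_jp_i'$. The parts of (4) of degrees two, three and four give

$$
p_j'(D'_{kk}p_j'-\sigma p_j)=0,\qquad p_j'w_k=0,\qquad h'p_j^2-hp_jp_j'+\sum_{i\in L}D'_{ii}w_i^2=0 .
$$

Both $p_j$ and $p_j'$ are positive at $u=We_j$. The first identity therefore forces $D'_{kk}=\sigma$ and $p_j'=p_j$. The second forces $w_k=0$. These conclusions hold for every $k\in L$, so $D'=D$ and the third identity reduces to $h'=h$. Thus $A'=A$. ∎

Let $\Omega$ be the set of $F$ at which $\delta_{A,D}$ has injective differential and $\delta_{A,D}(F)$ has rank $b$. At $F=0$, we have $R=Y$, and the differential $\dot F\mapsto A^{-1}\dot F\Sigma Y^\top$ is injective. By rationality, $\Omega$ contains almost every admissible $F$.

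Suppose $F\in\Omega$ and $\delta_{A',D'}(F')=\delta_{A,D}(F)=\Delta$. By (2), the matrix $A'U\Sigma R^\top=F'\Sigma'R'^\top$ has rank $b$. Hence there is an invertible $b\times b$ matrix $X$ with $F'=A'UX^{-1}$ and $R'=R\Sigma X^\top\Sigma'$. Substituting these into the definition of $R'$ gives

$$
(W+\Delta)^\top A'U+R\Sigma X^\top\Sigma'X=Y'X. \tag{5}
$$

**Lemma 2 (true and false states).**

(a) For almost every $F$, the pair $(D,F)$ is the only round from state $A$ that produces $\delta_{A,D}(F)$.

(b) For every positive definite $A'\ne A$ and every $D'$, the set

$$
\Gamma=\{(F,F'):F\in\Omega,\ \delta_{A',D'}(F')=\delta_{A,D}(F)\}
$$

has dimension at most $bd-1$.

**Proof of (a).** Equation (3) and Lemma 1 exclude $D'\ne D$ for almost every $F$. So let $D'=D$. Write $Z^*=\Sigma Z^\top\Sigma$ for $b\times b$ matrices, and put

$$
E=X-I,\qquad J=X^*X-I=J^*.
$$

Equation (5) becomes $YE=RJ$. Split $R$ into the rows $R_L$ indexed by $L$ and the remaining rows $R_0$. Then $E=R_LJ$ and $R_0J=0$. Consequently,

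$$
J=E+E^*(I+E)=R_LJ+JR_L^*(I+E).
$$

The range of $J$ is thus invariant under $R_L$, so $R_0R_L^iJ=0$ for all $i\ge0$.

Stack the matrices $R_0R_L^i$ for $0\le i<b$, as in the Kalman observability test. The stack has rank $b$ when $R_L$ is diagonal with distinct entries and $R_0$ consists of ones. It therefore has rank $b$ outside a proper algebraic set of $R$.

The rational map $F\mapsto R$ has surjective differential $\dot F\mapsto-W^\top\dot F$ at zero, so almost every $F$ avoids that set. For such $F$ we obtain $J=0$, then $E=0$, and finally $F'=F$.

**Proof of (b).** The projection $(F,F')\mapsto F'$ has discrete fibers on $\Gamma$, because $F\in\Omega$. If $\dim\Gamma\ge bd$, its semialgebraic image has nonempty interior. On that interior, (3) gives $\operatorname{rank}\Phi(A,D;\delta_{A',D'}(F'))\le b$. Lemma 1, with the roles exchanged, gives $A'=A$, a contradiction. ∎

### A.2 Eliminating False Explanations

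We use the fiber-dimension theorem for semialgebraic sets [10, Sections 2.8 and 9.3]. If a semialgebraic map has fibers of dimension $i$ over a set of dimension $j$, the preimage of that set has dimension $i+j$. Similar counts are used in parameter identification [11].

Let $\mathcal E$ be a semialgebraic family of partial explanations that depends only on the true history before round $t$. Suppose that, for each member, the pairs $(F_t,F_t')$ under consideration form a set of dimension at most $bd-e$. The set of all resulting triples has dimension at most $\dim\mathcal E+bd-e$. Therefore, for almost every $F_t$, the family $\mathcal E^+$ of extensions satisfies

$$
\dim\mathcal E^+\le\dim\mathcal E-e. \tag{6}
$$

A negative bound means that the family is empty. All exceptional sets here are semialgebraic, so Fubini's theorem lets us apply (6) in successive rounds.

Almost every history has $\operatorname{rank}W_t=c$ for all $t$, since $W_t$ is rational in the history and equals $W_0$ when all features vanish. For every $s$, the tuple $(A_s,W_s,F_1,\dots,F_T)$ is another smooth coordinate system on histories. Reading rounds backward with reversed signs also gives a history. The preceding statements therefore apply in both directions from any time.

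**Lemma 3 (elimination).** Let $\mathcal F(A)$ be a set of positive definite matrices, depending semialgebraically on $A$, of dimension at most $m$. Suppose at least $m+1$ rounds precede time $s$, or at least $m+1$ follow it. For almost every history, no false explanation has $A_s'\in\mathcal F(A_s)$.

**Proof.** Apply Lemma 2(a) forward and backward. For almost every history, an explanation with $A_t'=A_t$ at one time is the true history. A false explanation therefore has $A_t'\ne A_t$ at all times.

Start from $\mathcal F(A_s)$ and extend in a direction with $m+1$ rounds, keeping only states different from the true ones. There are finitely many types. By Lemma 2(b) and (6), each round lowers the dimension by at least one, so nothing survives. ∎

Taking $s=0$ and letting $\mathcal F$ contain all positive definite matrices proves Theorem 1 under condition 1.

## B The Sharp Number of Broadcasts

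Assume condition 2 of Theorem 1 and put $\varrho=(\ell+4)c^2$.

**Excluding nearly proportional states.** The matrices $A'$ with $\operatorname{rank}(A'-\kappa A)<\varrho$ for some real $\kappa$ form a set of dimension at most $\varrho d$. Since $\beta\le c^2/4$, we have $T/2>d^2/c^2\ge2\varrho d$. Lemma 3 therefore applies at every time. For almost every history, all false explanations satisfy

$$
\operatorname{rank}(\mu A_t+\mu'A_t')\ge\varrho\quad\text{for all }t\text{ and all real }(\mu,\mu')\ne0. \tag{7}
$$

We keep only partial explanations that satisfy (7).

Consider a round with true state $(A,G)$ and false state $(A',G')$. Call it *exceptional* for that explanation if the $2b$ columns of $[AU,A'U]$ are dependent modulo the column space of $[G,G']$.

**Exceptional rounds have $e\ge(\ell+1)c^2$.** Fix a nonzero $(\alpha,\alpha')\in\mathbb R^{2b}$ and consider the linear map $U\mapsto AU\alpha+A'U\alpha'$. If $\alpha$ and $\alpha'$ are independent, its rank is $d$. Otherwise its rank is at least $\varrho$, by (7).

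Requiring its value to lie in the column space of $[G,G']$ thus imposes at least $\varrho-2c$ independent conditions. Varying $(\alpha,\alpha')$ adds at most $2b$ dimensions. Choosing $X$, which determines $F'$, adds at most $b^2$. The exceptional pairs therefore have dimension at most

$$
bd-\varrho+2c+2b+b^2\le bd-(\ell+1)c^2 .
$$

**Nonexceptional rounds with $\operatorname{rank}[G,G']=2c$ have $e\ge\beta$.** In such a round, $[G,G',AU,A'U]$ has full column rank. For fixed $X$, the left side of (5) is

$$
G'^\top U+R\Sigma\,(U^\top A'U+X^\top\Sigma'X).
$$

Differentiate in directions $\dot U$ whose columns are orthogonal to those of $G$, $AU$ and $A'U$. By (2), $R$ is stationary in these directions, and so is $U^\top A'U$. The derivative is therefore $G'^\top\dot U$, which ranges over all of $\mathbb R^{c\times b}$.

For each $X$, the solutions $U$ of (5) thus have dimension at most $bd-bc$. Varying $X$ gives at most $bd-bc+b^2=bd-\beta$.

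**The rank condition is restored.** Suppose round $t$ is nonexceptional and $G_t\alpha+G_t'\alpha'=0$ for some $\alpha,\alpha'\in\mathbb R^c$. By (1),

$$
G\alpha+G'\alpha'+AU\Sigma Y^\top\alpha+A'UX^{-1}\Sigma'Y'^\top\alpha'=0 .
$$

Independence gives $Y^\top\alpha=0$ and $Y'^\top\alpha'=0$. The same relation then holds at time $t-1$.

Going back through $\ell$ nonexceptional rounds covers every class and gives $\alpha=0$. Since $G_t'=A_t'W_t$ has rank $c$, also $\alpha'=0$. Thus $[G_t,G_t']$ has rank $2c$ after any $\ell$ consecutive nonexceptional rounds.

**Summing the decreases.** Fix a pattern of exceptional rounds and a sequence of alternative types. There are finitely many choices. By Lemma 2(b), no round increases the dimension.

For each $t>\ell$, either rounds $t-\ell,\dots,t$ are all nonexceptional, or one of them is exceptional. In the first case, round $t$ lowers the dimension by at least $\beta$. In the second case, charge $\beta$ to that exceptional round. Each exceptional round is charged at most $(\ell+1)\beta$, which is less than its own decrease.

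The total decrease is at least $\beta(T-\ell)>N$. The initial family has dimension $N$, so no false explanation survives. This completes the proof of Theorem 1. ∎

## C Finite-Precision Recovery

### C.1 Notation and Sampling

Write $x\lesssim y$ for $x\le K^Cy$, where $C$ is an absolute constant independent of $C_0$ and $C_1$. These two constants are chosen last. Define

$$
u_t=\bar A^{-1}f_t,\qquad x_t=\bar G^\top u_t,\qquad r_t=e_{k_t}-x_t,\qquad \bar V_t=\sigma_tu_tr_t^\top .
$$

Gaussian tail and density bounds give an event $\mathcal G$ of probability at least $1-1/(2K)$ on which

$$
\|f_t\|\lesssim1,\qquad |x_{t,j}|\gtrsim1,\qquad |r_{t,j}|\gtrsim1\qquad\text{for all }t,j.
$$

On $\mathcal G$, the matrices $A_t/n$ and $G_t/n$ are within $\lesssim1/n$ of $\bar A$ and $\bar G$. Put $V_t=n\Delta_t$ and $\widetilde V_t=n(\widetilde W_t-\widetilde W_{t-1})$. Equation (2) gives

$$
\|V_t-\bar V_t\|\lesssim1/n,\qquad \|\widetilde V_t-V_t\|\le2n\eta\le2/n. \tag{8}
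$$

Each $\bar V_t$ depends only on $f_t$. This removes the dependence between the initial state and the records deleted later.

For $d\times c$ matrices $H,V$ with columns $h_i,v_i$, define

$$
m_{ij}(H,V)=h_i^\top v_j-h_j^\top v_i .
$$

Consider a round with label $k$. Set $H=G_{t-1}/n$, $B=A_{t-1}/n^2$ and $V=V_t$. The matrix $M$ of Section 3.1 equals both $H^\top V+V^\top BV$ and $\sigma(e_k-R)R^\top$. In particular, $m_{kj}(H,V)=\sigma R_j$ for $j\ne k$. For $i,j\ne k$ we obtain

$$
m_{ij}(H,V)=0,\qquad h_j^\top v_j+v_j^\top Bv_j+\sigma m_{kj}(H,V)^2=0,\qquad Bv_j=m_{kj}(H,V)\,f/n. \tag{9}
$$

The corresponding limiting identities are

$$
m_{ij}(\bar G,\bar V)=0,\qquad m_{kj}(\bar G,\bar V)=\sigma r_j,\qquad \bar g_j^\top\bar v_j=-\sigma r_j^2. \tag{10}
$$

We write polynomials in $u$ using the coordinates $[\bar G,\bar G_\perp]^\top u$, where $\bar G_\perp$ is an orthonormal basis of the orthogonal complement of the columns of $\bar G$. The first $c$ coordinates are $x_1,\dots,x_c$. This change of coordinates and its inverse have norm $\lesssim1$. Group the blocks of the window into disjoint consecutive pairs.

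**Lemma 4 (sampling).** Let $\mathcal S$ be a fixed subset of the unit sphere in dimension at most $4d^2$. Consider finitely many random linear functionals $\lambda$, each of norm $\lesssim1$ on $\mathcal G$. Suppose that, for every $\theta\in\mathcal S$ and every pair of blocks, some $\lambda(\theta)$ has the following properties:

- It depends only on features up to the end of that pair.
- Given all other features, it is a polynomial of degree at most four in one or two specified features of that pair, with a coefficient of magnitude $\gtrsim1$.

Then on $\mathcal G$, outside an event of probability $K^{-10}$, we have $\max_\lambda|\lambda(\theta)|\gtrsim1$ for all $\theta\in\mathcal S$.

**Proof.** The Carbery–Wright inequality [12] states that a nonzero polynomial $P$ of degree at most four in standard Gaussian variables satisfies

$$
\Pr\big(|P|\le\varepsilon\|P\|_{L^2}\big)\le C\varepsilon^{1/4}.
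$$

Standardizing the features changes coefficient norms by at most a factor $K^{O(1)}$. The same is true of passing between the monomial and Hermite bases. Thus, conditional on earlier pairs, each pair gives $|\lambda(\theta)|\gtrsim1$ with probability at least $1/2$.

All pairs fail with probability at most $2^{1-C_0d^2\log K/2}$. Take a union bound over a $K^{-O(1)}$-net of $\mathcal S$, which has $K^{O(d^2)}$ points, and choose $C_0$ large. The norm bound on $\mathcal G$ extends the conclusion from the net to $\mathcal S$. ∎

We apply this lemma at most $c^2+2$ times. The total failure probability is therefore at most $1/K$.

We also use an elementary perturbation fact. Suppose a matrix has a one-dimensional kernel and all its other singular values are $\gtrsim1$. After a perturbation of norm $\lesssim1/n$, its least right singular vector is within $\lesssim1/n$ of a unit vector in the original kernel.

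### C.2 Recovering the Labels

A label cannot belong to both $\{1,2\}$ and $\{3,4\}$, so (10) gives $m_{12}m_{34}=0$ in every round. We linearize this product, as in generalized principal component analysis [13].

For four symmetric matrices $Q=(Q_{ij})$, with $i\in\{1,2\}$ and $j\in\{3,4\}$, define

$$
\Lambda(Q,V)=\sum_{i,j}v_i^\top Q_{ij}v_j .
$$

Writing $q_{ij}=u^\top Q_{ij}u$, a round with label $k$ gives

$$
\Lambda(Q,\bar V)=\sum_{i,j}(\delta_{ki}-x_i)(\delta_{kj}-x_j)\,q_{ij}. \tag{11}
$$

Let $Q^*$ correspond to

$$
(q_{13},q_{14},q_{23},q_{24})=(x_2x_4,\,-x_2x_3,\,-x_1x_4,\,x_1x_3).
$$

Then $\Lambda(Q^*,\bar V)=(r_1x_2-r_2x_1)(r_3x_4-r_4x_3)=0$ for every label.

For $k=1,2,3,4$, the cubic parts of (11) are, up to sign,

$$
x_3q_{13}+x_4q_{14},\qquad x_3q_{23}+x_4q_{24},\qquad x_1q_{13}+x_2q_{23},\qquad x_1q_{14}+x_2q_{24}.
$$

If the first two vanish, then $q_{i3}=x_4l_i$ and $q_{i4}=-x_3l_i$ for linear forms $l_i$. If the others also vanish, then $x_1l_1+x_2l_2=0$. The map from $Q$ to these four cubics therefore has kernel $\mathbb RQ^*$.

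This map preserves monomial factors in the variables other than $x_1,\dots,x_4$. On coefficient vectors it is a direct sum of copies of three fixed matrices, one for each degree in $x_1,\dots,x_4$. Its least nonzero singular value is thus bounded below by an absolute constant. Hence, for every unit $Q\perp Q^*$, one of the four cubics has a coefficient of magnitude $\gtrsim1$.

Every block contains all four labels, so Lemma 4 applies. By (8), the least singular vector $\widehat Q$ of the observable system $Q\mapsto(\Lambda(Q,\widetilde V_t))_t$ is within $\lesssim1/n$ of $\pm Q^*/\|Q^*\|$.

The terms of $\Lambda(Q^*,\bar V)$ with $i=1$ sum to

$$
r_1x_2(\delta_{k3}x_4-\delta_{k4}x_3).
$$

The same partial sum computed from $(\widehat Q,\widetilde V_t)$ therefore has magnitude $\gtrsim1$ if $k_t\in\{3,4\}$, and $\lesssim1/n$ otherwise. The threshold $n^{-1/2}$ separates the two cases. Repeat the test for every pair of classes, using any disjoint pair in place of $\{1,2\}$. This determines all labels.

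### C.3 Recovering the Signs and Class Sums

For $H\in\mathbb R^{d\times c}$ and symmetric $B$, let $\mathcal L(H,B)$ have the entries

$$
m_{ij}\Big(H+\sum_{s<t}\sigma_sBu_se_{k_s}^\top,\ \bar V_t\Big),\qquad 1\le t\le T,\quad i<j,\quad i,j\ne k_t .
$$

By (10), $\mathcal L(\bar G,0)=0$.

**Lemma 5 (conditioning).** On $\mathcal G$, outside an event of probability $2K^{-10}$, we have $\|\mathcal L(H,B)\|\gtrsim\|(H,B)\|$ whenever $H\perp\bar G$.

**Proof.** First let $B=0$ and $\|H\|=1$. With $l_i=h_i^\top u$, the entries are $-\sigma(l_ix_j-l_jx_i)$. If all coefficients of all these quadratic forms are at most $\tau$, comparing monomials shows that every $l_i$ is within $\lesssim\tau$ of $\kappa x_i$, for one common $\kappa$.

Since $H\perp\bar G$, some pair $(i,j)$ must give a coefficient of magnitude $\gtrsim1$. Every block has a label outside that pair, so Lemma 4 proves the claim for $B=0$. Because $\|\mathcal L\|\lesssim1$, the claim extends to unit $(H,B)$ with $\|B\|\le K^{-C}$, for a suitable $C$.

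For the remaining unit vectors, consider any pair of blocks. Choose a round $s$ with label 1 in the first block and a round $t$ with label 3 in the second. As a polynomial in $(u_s,u_t)$, the entry indexed by $(t,1,2)$ has cubic part

$$
-\sigma_s\sigma_t\,(u_t^\top Bu_s)\,x_{t,2}.
$$

This has a coefficient of magnitude $\gtrsim\|B\|\gtrsim1$. A second application of Lemma 4 finishes the proof. ∎

Compute the least singular vector $\widehat H$ of the observable system $H\mapsto(m_{ij}(H,\widetilde V_t))$, over all $t$ and $i,j\ne k_t$. Orient it so that $\langle\widehat H,\widetilde W_0\rangle>0$. Since $\langle\bar G,\bar A^{-1}\bar G\rangle\gtrsim1$, Lemma 5 and (8) give

$$
\|\widehat H-\kappa\bar G\|\lesssim1/n,\qquad \kappa=1/\|\bar G\|_F .
$$

For each $t$, fix any $j_t\ne k_t$. By (10), the sign of $-\widehat h_{j_t}^\top\widetilde v_{t,j_t}$ is $\sigma_t$. The ratio

$$
m_{k_1j_1}(\widehat H,\widetilde V_1)^2\big/\big|\widehat h_{j_1}^\top\widetilde v_{1,j_1}\big|
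$$

is within $\lesssim1/n$ of $\kappa$. Dividing $\widehat H$ by this ratio gives $\widehat G$ with $\|\widehat G-\bar G\|\lesssim1/n$.

### C.4 Recovering the Gram Matrix and Features

The labels and signs are now known. For a candidate $\theta=(H_0,B_0)$ with $B_0$ symmetric, and any increment sequence $V$, define

$$
a_t=\frac{B_{t-1}v_{t,j_t}}{m_{k_tj_t}(H_{t-1},V_t)},\qquad
H_t=H_{t-1}+\sigma_ta_te_{k_t}^\top,\qquad
B_t=B_{t-1}+\sigma_ta_ta_t^\top. \tag{12}
$$

Let $\Psi(\theta;V)$ list the values $m_{ij}(H_{t-1},V_t)$ for all $t$ and all $i<j$ different from $k_t$. Append the left side of the middle equation of (9), for $t=1$ and $j=j_1$.

At $\theta^*=(G_0/n,A_0/n^2)$ and the true increments, (9) gives by induction

$$
a_t=f_t/n,\qquad H_t=G_t/n,\qquad B_t=A_t/n^2,\qquad \Psi(\theta^*;V)=0 .
$$

**The Jacobian.** At $\bar\theta=(\bar G,0)$ and the increments $\bar V$, every $a_t$ vanishes. Differentiating (12) and using (10) gives $\dot B_t=\dot B_0$ and $\dot a_t=\dot B_0u_t$. The Jacobian $D_\theta\Psi(\bar\theta;\bar V)$ is therefore $\mathcal L$ with one additional row.

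That row has norm $\lesssim1$ and maps $(\bar G,0)$ to $\sigma_1r_{1,j_1}^2$, which has magnitude $\gtrsim1$. Together with Lemma 5, this gives

$$
\sigma_{\min}\big(D_\theta\Psi(\bar\theta;\bar V)\big)\gtrsim1. \tag{13}
$$

**Derivative bounds.** Allow complex $(\theta,V)$ within distance $\rho=K^{-C}$ of $(\bar\theta,\bar V)$. For large $C$, induction in (12) gives

$$
|m_{k_tj_t}(H_{t-1},V_t)|\ge|r_{t,j_t}|/2,\qquad \|a_t\|\lesssim\rho,\qquad \|H_t-\bar G\|\lesssim\rho,\qquad \|B_t\|\le2\rho .
$$

Indeed, over at most $K$ rounds, $H$ moves by $\lesssim\rho$ and $B$ by $\lesssim\rho^2$, with implied exponents independent of $C$.

Thus $\Psi$, $a_t$ and $B_t$ are holomorphic and of size $\lesssim1$ on this ball. By Cauchy's estimates, their first and second derivatives are $\lesssim1$ on the ball of half the radius.

**The iteration.** Start from $\theta^{(0)}=(\widehat G,0)$, let $\mathcal J=D_\theta\Psi(\theta^{(0)};\widetilde V)$, and iterate

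$$
\theta^{(i+1)}=\theta^{(i)}-\mathcal J^\dagger\,\Psi(\theta^{(i)};\widetilde V).
$$

Both $\theta^{(0)}$ and $\theta^*$ are within $\lesssim1/n$ of $\bar\theta$. By (8), (13) and the derivative bounds,

$$
\mathcal J^\dagger\mathcal J=I,\qquad \|\mathcal J^\dagger\|\lesssim1,\qquad \|\Psi(\theta^*;\widetilde V)\|\lesssim n\eta .
$$

For a sufficiently large absolute $C'$, we have $\|I-\mathcal J^\dagger D_\theta\Psi(\theta;\widetilde V)\|\le1/2$ on the ball of radius $K^{-C'}$ about $\theta^*$. Integrating along a segment in that ball gives

$$
\|\theta^{(i+1)}-\theta^*\|\le\tfrac12\|\theta^{(i)}-\theta^*\|+K^{O(1)}n\eta .
$$

Since $n\eta\le1/n$ and $C_1$ is large, the iteration starts in the ball and stays there. After $O(\log(1/\eta))$ steps, its error is $\lesssim n\eta$.

Run (12) once more with this estimate and $\widetilde V$. By the derivative bounds, every $a_t$ and $B_t$ has error $\lesssim n\eta$. Return $\widehat f_t=na_t$ and $\widehat A_t=n^2B_t$. Because $\|A_t\|_F\gtrsim n$, both bounds of Theorem 2 follow. ∎
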